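# The Monte Carlo Cost of Accuracy for Bagged Estimators

Claude

*Autonomous unpublished manuscript*

Efron's delta-method standard error for a bagged estimator is defined by infinitely many bootstrap replications. We determine how many are needed to compute it to a fixed relative accuracy when the resamples may be chosen in any way, even sequentially. Cost is measured in the worst case over statistics bounded by 1 whose standard error is at least $\delta$. For the nonparametric bootstrap of $n$ observations, and for the $n$-dimensional normal bootstrap, the answer has order $\delta^{-2}\min\{\sqrt n,\log(1/\delta)\}$. Here $n$ is large, $\delta$ is small, and $\delta\ge e^{-n/3}$ in the nonparametric case. A two-stage tilted bootstrap replaces the factor $\sqrt n$ paid by ordinary resampling with the logarithm, and a two-valued statistic shows that no design improves on the smaller of these factors. For Efron's bias formula, in the same range, the best possible order is $n\delta^{-2}$.

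KEY WORDS: Bagging; Bias correction; Infinitesimal jackknife; Query complexity; Sequential design; Tilting.

## 1. INTRODUCTION

Bootstrap accuracy formulas are paid for in replications. When the statistic involves model selection, each replication repeats the whole selection process, and their number $B$ governs the cost of the analysis. This article asks how small $B$ can be made.

The question arises in Efron (2014), which gives a formula $\widetilde{\mathrm{sd}}$ for the standard error of a bagged estimator. In its Cholesterol example, with $n=164$ subjects, 1000 replications fixed $\widetilde{\mathrm{sd}}$ to about 5%. A companion formula for bias was too unstable to use on the same data. Both calculations relied on independent resamples. Could a better choice of resamples do much better?

Table 1 gives the worst-case answers. The statistic is bounded by 1 and has $\widetilde{\mathrm{sd}}\ge\delta$. For a two-valued statistic with bootstrap variance near 1, a small standard error signals a large gain from bagging.

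*Table 1. Order of the number of replications needed to compute each quantity to within a fixed fraction (at most one half) of $\widetilde{\mathrm{sd}}$, in the worst case over class (2.4) and in range (2.6). For the bagged estimate itself, order $\delta^{-2}$ suffices.*

| Quantity | Ordinary resampling | Best sequential design |
|---|---|---|
| Standard error | $\delta^{-2}\sqrt n$ | $\delta^{-2}\min\{\sqrt n,\log(1/\delta)\}$ |
| Bias | $\delta^{-2}n$ | $\delta^{-2}n$ |

The main result is the upper right entry. After the definitions of Section 2, Section 3 proves the lower bound and Section 4 gives a design that attains it. Section 5 treats bias. Supporting proofs and limitations are collected in Section 6.

Wager, Hastie, and Efron (2014) approximated the Monte Carlo variance of the bias-corrected standard error formula; see also Peng, Mentch, and Stefanski (2021). Their recommendation of order $n$ replications aims at an error that shrinks with $n$. At fixed accuracy their approximation gives the $\sqrt n$ of Table 1. That rate is familiar from the estimation of explained variance (Dicker 2014; Kong and Valiant 2018; Bogdanov and Taschin 2025), and serves here only as a benchmark.

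The closest work is in property testing. Matulef et al. (2010) and De, Mossel, and Neeman (2019) use correlated evaluations to estimate the length of the linear part of a function, at a cost free of the dimension. On the Boolean cube, Bogdanov and Taschin (2025) combine correlations placed at Chebyshev nodes to reach additive error $\tau$ in the squared distance to linearity with $O(\tau^{-2}\log^3(1/\tau))$ evaluations. Our problem requires $\tau$ of order $\delta^2$, where this guarantee is $\delta^{-4}\log^3(1/\delta)$.

Section 4 shares their idea of extrapolating in a correlation parameter. The new ingredients are a pilot stage that amplifies the signal, a tilt suited to unbounded bootstrap counts, and a lower bound that matches for sequential designs, logarithm included. The same order holds on the cube (Remark F).

Sexton and Laake (2009) and RoyChowdhury and Lam (2026) save computation by assessing accuracy through quantities other than $\widetilde{\mathrm{sd}}$. Our bounds concern Efron's quantities.

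## 2. ORDINARY AND DESIGNED RESAMPLING

The data are held fixed, and a bootstrap sample is described by a vector $Z$ in a subspace $\mathcal E$ of $\mathbb R^n$. There are two cases.

* *Nonparametric.* There are $n$ distinct observations, $Y^*$ is the multinomial vector of bootstrap counts, $Z=Y^*-\mathbf 1$, and $\mathcal E=\mathbf 1^\perp$.
* *Normal.* We draw $\hat\beta^*\sim\mathcal N_n(\hat\beta,\Omega)$ with $\Omega$ known and nonsingular. Then $Z=\Omega^{-1/2}(\hat\beta^*-\hat\beta)$ and $\mathcal E=\mathbb R^n$.

A replication of the statistic, taken to be symmetric in the nonparametric case, is a function $t(Z)$. The bagged estimate is $E_*t(Z)$. Theorems 1 and 2 of Efron (2014) give its delta-method standard error as

$$\widetilde{\mathrm{sd}}=\|\mathrm{cov}(t)\|,\qquad \mathrm{cov}(f)=E_*\{f(Z)Z\}.\tag{2.1}$$

In both cases $E_*Z=0$ and

$$E_*(v'Z)^2\le\|v\|^2,\qquad E_*(v'Z)^4\le4\|v\|^4;\tag{2.2}$$

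see Remark A. The first inequality implies

$$\|\mathrm{cov}(f)\|\le\|f\|_*\equiv\{E_*f(Z)^2\}^{1/2}.\tag{2.3}$$

We consider the class of measurable statistics

$$\mathcal T_\delta=\{t:\ |t|\le1,\ \widetilde{\mathrm{sd}}\ge\delta\}.\tag{2.4}$$

A *procedure with $B$ replications* evaluates $t$ on at most $B$ possible bootstrap samples and reports a number $\hat s$. It knows $n$ and $\delta$, may randomize, and may choose each sample in the light of earlier results. It has no other access to $t$. Balanced, antithetic, nested, and importance resampling are all included. The procedure is *ordinary* if its samples are independent draws from the bootstrap distribution. It is *$\epsilon$-accurate* if

$$\Pr\{|\hat s-\widetilde{\mathrm{sd}}|\le\epsilon\,\widetilde{\mathrm{sd}}\}\ge0.9\qquad\text{for all }t\in\mathcal T_\delta.\tag{2.5}$$

Throughout, $0<\epsilon\le1/2$, and $c,C$ are positive absolute constants that may change from line to line. Lower bounds are proved in the range

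$$n\ge n_0,\qquad 0<\delta\le\delta_0,\qquad\text{and }\ \delta\ge e^{-n/3}\text{ in the nonparametric case},\tag{2.6}$$

with $n_0,\delta_0$ absolute. Some exponential floor on $\delta$ is necessary, since fewer than $4^n$ evaluations exhaust the count vectors. The symbols $o$ and $o_p$ refer to $n\to\infty$ and $\delta\to0$, uniformly within (2.6).

With ordinary replications $t_i=t(Z_i)$, an unbiased estimate of $\widetilde{\mathrm{sd}}^2$ is

$$U=\frac1{B(B-1)}\sum_{i\ne k}t_it_kZ_i'Z_k.\tag{2.7}$$

Apart from centering and a divisor, this is the bias-corrected formula in Efron's Remark J, an idea he credits to Wager.

*Proposition 1.* The estimate $\max(U,0)^{1/2}$ is $\epsilon$-accurate once $B\ge C\delta^{-2}(\sqrt n/\epsilon+1/\epsilon^2)$. In range (2.6), every ordinary $\epsilon$-accurate procedure has $B\ge c\,\delta^{-2}\sqrt n$.

(The proof is in Remark C.) Any gain in order must therefore come from changing the resamples.

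## 3. A LOWER BOUND FOR ALL DESIGNS

*Theorem 1.* In range (2.6), for either bootstrap, every $\epsilon$-accurate procedure has

$$B\ge c\,\delta^{-2}\min\{\sqrt n,\log(1/\delta)\}.\tag{3.1}$$

This remains true if (2.5) is required only for the members of $\mathcal T_\delta$ with values $\pm1$.

The example behind the theorem hides a weak linear term in a nonlinear background. The background has zero covariance with $Z$. Yet it can imitate any linear function uniformly well, so no choice of resamples separates the two quickly.

### The example

Define

$$x(z)=\frac{z}{4\sqrt n}\,1\{\|z\|\le4\sqrt n\},\qquad \ell_v(z)=v'x(z),$$

so that $\|x\|\le1$. By Remark A we may suppose that $Z$ is discrete, satisfies (2.2), and has

$$p_{\max}\le\delta^2/n^2,\qquad \mathrm{cov}(\ell_v)=\gamma v\ \ (v\in\mathcal E),\qquad\gamma\ge1/(8\sqrt n),\tag{3.2}$$

where $p_{\max}$ is its largest point probability. Put

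$$\Pi f=\mathrm{cov}(f)/\gamma,\qquad Rf=f-\ell_{\Pi f}.$$

Then $\mathrm{cov}(Rf)=0$ and $\|\Pi f\|\le8\sqrt n\,\|f\|_*$.

For a sequence of arrays $a_k\in(\mathbb R^n)^{\otimes k}$, write

$$h(z)=\sum_{k\ge2}2^{-k/2}\langle a_k,x(z)^{\otimes k}\rangle,\qquad N(h)=\Big(\sum_k\|a_k\|^2\Big)^{1/2}.\tag{3.3}$$

Let $G_0$ be the same series with independent standard normal array entries. The background is the Gaussian process $G=RG_0$. Our random statistic is

$$t(z)=\mathrm{sign}\,y(z),\qquad y(z)=\sigma(z)\xi(z)+\eta G(z)+\ell_w(z).\tag{3.4}$$

Here the $\xi(z)$ are iid $\mathcal N(0,1)$, $w\sim\mathcal N(0,aI)$ on $\mathcal E$, and $\xi,G,w$ are independent. They are drawn once, after which $t$ is a fixed function.

With $c_0=\sqrt{2/\pi}$, define two values $a_-$ and $a_+$ of $a$ by $c_0\gamma\sqrt{na_-}=2\delta$ and $c_0\gamma\sqrt{na_+}=8\delta$. Both are at most $10^4\delta^2$.

*Lemma 1.* Let $0\le\eta\le\sqrt\delta$, and let $\sigma>0$ be nonrandom with $1-a\le\sigma^2\le1$. In range (2.6), with probability at least 0.95, $\widetilde{\mathrm{sd}}$ lies in $[1.8\delta,2.2\delta]$ if $a=a_-$, and in $[7.2\delta,8.8\delta]$ if $a=a_+$.

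(See Remark B.) An accurate procedure thus reports $\hat s\le3.3\delta$ with probability at least 0.85 under $a_-$, and at most 0.15 under $a_+$. Consequently

$$\text{the two laws of }\hat s\text{ are at total variation distance at least }0.7.\tag{3.5}$$

*Lemma 2.* Let $1\le\Lambda\le\sqrt n$. For every unit vector $v\in\mathcal E$ there is an $h$ of the form (3.3) with

$$N(h)\le2e^{2\Lambda},\qquad\sup_z|\ell_v(z)-Rh(z)|\le2/\Lambda.\tag{3.6}$$

*Proof.* The function $h_v=\ell_v-\sin(\Lambda\ell_v)/\Lambda$ is a power series in $\ell_v$ that begins with the cubic term. Hence

$$N(h_v)\le\sum_k2^{k/2}\Lambda^{k-1}/k!\le e^{2\Lambda}.$$

Also $|h_v|\le\Lambda\ell_v^2/2$, so (2.2) gives $\|h_v\|_*\le\Lambda/(16n)$. The vector $v_1=\Pi h_v$ therefore has length at most $\Lambda/(2\sqrt n)\le1/2$, and

$$\ell_v=Rh_v+\sin(\Lambda\ell_v)/\Lambda+\ell_{v_1}.$$

Apply the same decomposition, rescaled, to $\ell_{v_1}$, and continue. The resulting geometric series give (3.6). □

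*Proof of Theorem 1.* Take $\sigma=1$, $\eta=\sqrt\delta$, and $\Lambda=\min\{\sqrt n,\frac18\log(1/\delta)\}$. Suppose that $B\le\kappa\Lambda/\delta^2$ with $\kappa=10^{-6}$. We will contradict (3.5).

Allow the procedure to observe $y$ in place of its sign, and condition on its own randomization. We may assume that it visits exactly $B$ distinct points $z_1,\dots,z_B$. Let $P_a$ be the law of $\mathbf y=(y(z_1),\dots,y(z_B))'$. Let $\mathbf X$ have rows $x(z_i)'$, and let $\Sigma$ be the covariance function of $\xi+\eta G$ evaluated at the visited points. Both matrices are functions of $\mathbf y$. Set

$$S=\mathbf X'\Sigma^{-1}\mathbf y,\qquad M=\mathbf X'\Sigma^{-1}\mathbf X.$$

*Information in one direction.* Since $\Sigma\succeq I$, we have $\mathrm{tr}\,M\le B$. Given a unit $v\in\mathcal E$, take $h$ from Lemma 2 and let $\mathbf u$ have entries $Rh(z_i)$. For a fixed design and any $\mathbf d\in\mathbb R^B$, the sum $\mathbf d'\mathbf u$ is a linear form in the arrays of $h$. The sum $\sum d_iG(z_i)$ is the same form in standard normal arrays. By Cauchy–Schwarz,

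$$|\mathbf d'\mathbf u|\le\eta^{-1}N(h)(\mathbf d'\Sigma\mathbf d)^{1/2},$$

so $\mathbf u'\Sigma^{-1}\mathbf u\le N(h)^2/\eta^2$. The remainder $\mathbf Xv-\mathbf u$ has length at most $2\sqrt B/\Lambda$. For every design, then, the largest eigenvalue of $M$ is at most

$$\big(2e^{2\Lambda}/\eta+2\sqrt B/\Lambda\big)^2\le8\delta^{-3/2}+8B/\Lambda^2\equiv\lambda.\tag{3.7}$$

*Sequential choice.* Given the past, $z_i$ is determined, and $y(z_i)$ has the same conditional law as under a fixed design. The likelihood ratio of a given $w$ to $w=0$ is therefore $\exp(w'S-w'Mw/2)$. Integrating over $w$,

$$-2\log\frac{dP_a}{dP_0}=\log\det(I+aM)-aS'(I+aM)^{-1}S\le a\,\mathrm{tr}\,M-a\|S\|^2+a^2\lambda\|S\|^2.\tag{3.8}$$

Write $\Sigma=\Gamma\Gamma'$ for the lower triangular Cholesky factorization. Under $P_0$ the entries $\zeta_i$ of $\Gamma^{-1}\mathbf y$ are standard normal given the past. The $i$th row $e_i'$ of $\Gamma^{-1}\mathbf X$ depends only on $z_1,\dots,z_i$, and so is known before $\zeta_i$ is seen. Thus $S=\sum\zeta_ie_i$ is a martingale sum, $M=\sum e_ie_i'$, and

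$$E_0\|S\|^2=E_0\,\mathrm{tr}\,M\le B.$$

The first two terms on the right of (3.8) cancel in expectation. For $a=a_\pm$ the Kullback–Leibler divergence is therefore

$$\mathrm{KL}(P_0\|P_a)\le a^2\lambda B/2\le4\cdot10^8\,(\kappa\Lambda\sqrt\delta+\kappa^2)\le0.02$$

when $\delta_0$ is small. By Pinsker's inequality, $P_{a_-}$ and $P_{a_+}$ are each within 0.1 of $P_0$ in total variation. This holds for every value of the randomization, contradicting (3.5). □

## 4. A TWO-STAGE BOOTSTRAP

*Theorem 2.* For either bootstrap, every $n\ge2$, and every $\delta\le1/2$, there is an $\epsilon$-accurate procedure with

$$B\le C\epsilon^{-2}\delta^{-2}\{\log(1/\delta)+\epsilon^{-2}\}.\tag{4.1}$$

It evaluates $t$ in two batches, the first of which is ordinary.

*Corollary 1.* For fixed $\epsilon$, in range (2.6), the least number of replications of an $\epsilon$-accurate procedure has exact order $\delta^{-2}\min\{\sqrt n,\log(1/\delta)\}$.

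The corollary combines Theorems 1 and 2 with Proposition 1.

The procedure measures the component of $\mathrm{cov}(t)$ along a vector $V$. Each measurement has noise of order $L\approx\log(1/\delta)$. When $\widetilde{\mathrm{sd}}\approx\delta$, a blind choice of $V$ gives a signal of order $\delta$ and costs $L^2/\delta^2$ measurements. A pilot run of $L/\delta^2$ replications raises the signal to $\sqrt L\,\delta$, which cuts that cost to $L/\delta^2$. The pilot may be far too short to estimate the vector $\mathrm{cov}(t)$ itself.

### Independent coordinates

Let $X\sim\mu^n$, where $\mu$ is $\mathcal N(0,1)$ in the normal case and the law of $\mathrm{Poisson}(1)-1$ in the nonparametric case. In the normal case a *replication at $X$* is $T=t(X)$. In the nonparametric case, take $X_j+1$ copies of observation $j$, and let $n'$ be their total. Reach size $n$ by deleting at random or by adding uniform draws, and let $T$ be the value of $t$ on the result. With $f(x)=E(T\mid X=x)$,

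$$g\equiv E\{f(X)X\}=c_n\,\mathrm{cov}(t),\tag{4.2}$$

where $c_n=1$ in the normal case and $c_n=E\min(n',n)/n\in[1/2,1]$ otherwise.

To check (4.2), realize the two samples as the first $n'$ and the first $n$ terms of one sequence of uniform draws, with $n'\sim\mathrm{Poisson}(n)$ independent of it. Given $n'$, each shared draw contributes $\mathrm{cov}(t)/n$ to the covariance of $T$ with $X$, and the other draws contribute nothing. The mean of $T$ does not depend on $n'$.

It remains to estimate $r=\|g\|^2\in[\delta^2/4,1]$.

### The pilot

For $i=1,\dots,m$, draw $X_i$ and $\tilde X_i$ independently from $\mu^n$, and obtain a replication $T_i$ at $X_i$. Set $W_i=X_i$ with probability $1/2+T_i/8$, and $W_i=\tilde X_i$ otherwise. Put

$$V=m^{-1/2}\sum_{i=1}^mW_i.\tag{4.3}$$

Let $\nu$ be the law of $m^{-1/2}$ times a sum of $m$ independent draws from $\mu$.

*Lemma 3.* We have $E(g'V)=\sqrt m\,r/8$ and $\mathrm{var}(g'V)\le5r/4$. The density of $V$ with respect to $\nu^n$ has $L^2(\nu^n)$ norm at most $3e^{mr/2}$.

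(See Remark D.) The density bound does not involve $n$.

### The tilt

For real $v$ and $x$, put $\omega=|v|+|x|$ and

$$H_\rho(v,x)=\Big\{1+vx\,\frac{\sin\rho\omega}{\omega}\Big\}^2-1,\tag{4.4}$$

with $H_\rho(0,0)=0$. Center this in both arguments:

$$8K_\rho=H_\rho-\int H_\rho\,d\nu-\int H_\rho\,d\mu+\iint H_\rho\,d\nu\,d\mu.$$

For real $\rho$ we have $-1\le H_\rho\le2s+s^2$, where $s=\min(|v|,|x|)$. Both $\mu$ and $\nu$ have second moment 1, so each single integral is at most 3. Hence $K_\rho\ge-1$, and $1+K_\rho(v,\cdot)$ is a probability density with respect to $\mu$.

For $v\in\mathbb R^n$, a *$(v,\rho)$-replication* is a replication at a vector $X$ whose coordinates are independent with densities $1+K_\rho(v_j,\cdot)$. Let $F_\rho(v)$ be its mean.

*Lemma 4.* There are an absolute $\rho_0>0$ and functions $f_k$, with $f_1(v)=g'v/4$, such that

$$\Big\|F_\rho-\sum_{k=0}^Df_k\rho^k\Big\|_{L^2(\nu^n)}\le2^{-D}\qquad(|\rho|\le\rho_0,\ D\ge1).\tag{4.5}$$

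(See Remark E.)

We extract $f_1$ with the interpolation formula of Riesz (1914). For $k=1,\dots,2D$, let

$$\theta_k=\frac{(2k-1)\pi}{2D},\qquad\pi_k=\{2D\sin(\theta_k/2)\}^{-2}.$$

The $\pi_k$ sum to 1, and every trigonometric polynomial $\varphi$ of degree at most $D$ satisfies $\varphi'(0)=D\sum(-1)^{k+1}\pi_k\varphi(\theta_k)$. For an algebraic polynomial $p$ of degree at most $D$, this gives

$$p'(0)=\frac D{\rho_0}\sum_{k=1}^{2D}(-1)^{k+1}\pi_k\,p(\rho_0\sin\theta_k).\tag{4.6}$$

The second stage draws $k$ with probability $\pi_k$, obtains a $(V,\rho_0\sin\theta_k)$-replication $T$, and records $(-1)^{k+1}DT/\rho_0$. It does this $m'$ times, independently given $V$. If $A$ is the average record, we set $\hat r=8A/\sqrt m$.

*Proof of Theorem 2.* By (4.5) and (4.6), $E(A\mid V=v)-g'v/4$ has $L^2(\nu^n)$ norm at most $2^{-D}D/\rho_0$. So $A$ estimates $g'V/4$, and our estimate of $r$ is $\tilde r=4\hat r$. Cauchy–Schwarz and Lemma 3 transfer the error bound to the actual law of $V$, giving

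$$E|\tilde r-r|\le\frac8{\sqrt m}\Big\{\sqrt{5r/4}+\frac{4D}{\rho_0\sqrt{m'}}+\frac{12D}{\rho_0}2^{-D}e^{mr/2}\Big\}.\tag{4.7}$$

The three terms are pilot noise, second-stage noise, and interpolation error.

Suppose first that $r\le b$ for a known $b\in[\delta^2/8,1]$. Take

$$L=\log(1/\delta)+C_1/\epsilon^2,\quad m=\lceil L/b\rceil,\quad D=\lceil8L\rceil,\quad m'=\lceil C_1L/(\epsilon^2b)\rceil.$$

The first two terms of (4.7) are at most $C\epsilon b/\sqrt{C_1}$. Since $mr\le L+1$, the third is at most $CLe^{-5L}\le C\delta^4e^{-4C_1/\epsilon^2}$. For a large absolute $C_1$ the total is at most $\epsilon b/100$. Markov's inequality gives

$$\Pr\{|\tilde r-r|>\epsilon b/10\}\le0.1,\tag{4.8}$$

at a cost of at most $CL/(\epsilon^2b)$ replications.

For unknown $r$, use $b_j=2^{-j}$, $j=0,\dots,J$, where $J$ is the first index with $b_J\le\delta^2/4$. Let $r_j$ be the median of $10(J-j)+11$ independent copies of $\tilde r$ computed with $b=b_j$. If $r\le b_j$, then (4.8) and Hoeffding's inequality give $|r_j-r|\le\epsilon b_j/10$, except with probability at most $2^{-(J-j)}/20$. These events hold together with probability at least 0.9.

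Report $\sqrt{r_j}/c_n$ for the first $j$ with $r_j\ge0.4b_j$, or 0 if there is none. On the event just described, passing a level with $r\le b_j$ implies $r<0.45b_j\le b_{j+1}$. Thus $r\le b_j$ at every level reached. We stop by level $J$, because $r\ge b_J$. At the stopping level $r\ge0.35b_j$, so $|r_j-r|\le\epsilon r$, which implies (2.5).

The total cost is at most

$$C\sum_j(J-j+1)L/(\epsilon^2b_j)\le CL/(\epsilon\delta)^2.$$

All pilots can be run in one batch and all tilted replications in a second. □

## 5. THE COST OF BIAS CORRECTION

Efron's formula (3.24) for the bias of the bagged estimate is

$$\mathrm{bias}(t)=\tfrac12E_*\{(Q-E_*Q)\,t(Z)\},\qquad Q=\|Z\|^2.\tag{5.1}$$

The same expression is the second-order delta-method bias in the normal case. To correct a confidence interval we need it to within a fraction of $\widetilde{\mathrm{sd}}$. Here design cannot improve the order.

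*Theorem 3.* Consider computing (5.1) to within $\epsilon\,\widetilde{\mathrm{sd}}$, with probability at least 0.9, for every $t\in\mathcal T_\delta$. For either bootstrap, $\lceil5n/(\epsilon\delta)^2\rceil$ ordinary replications suffice. In range (2.6), every procedure needs at least $cn/\delta^2$.

*Proof.* In the normal case $Q\sim\chi^2_n$. In the nonparametric case $Q$ is twice the number of tied pairs among the $n$ draws. The tie indicators are pairwise independent, so $\mathrm{var}_*Q=2(n-1)^2/n$. Averaging $t_i(Q_i-E_*Q)/2$ and applying Chebyshev's inequality proves the upper bound.

In both cases $E_*(Q-E_*Q)^4\le Cn^2$. For the multinomial, let $N_i$ count the earlier draws tied with draw $i$. The variables $N_i-(i-1)/n$ are martingale differences with bounded fourth moments, so Burkholder's inequality applies. Hölder's inequality now gives $E_*|Q-E_*Q|\ge c\sqrt n$.

Hence $q(z)=\mathrm{sign}(\|z\|^2-E_*Q)$ has $\mathrm{bias}(q)\ge c\sqrt n$, while $\mathrm{cov}(q)=0$ by symmetry. Also $\phi(z)=1\{z_1<0\}$ has $\|\mathrm{cov}(\phi)\|\ge1/4$. In the normal case we evaluate $q$ and $\phi$ at the discretized vector of Remark A. These facts persist for a fine mesh.

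Let the values $t(z)$, one for each point or cell, be independent signs with means

$$\psi(z)\pm2\delta\,q(z)/\mathrm{bias}(q),\qquad\psi=2\delta\phi/\|\mathrm{cov}(\phi)\|.$$

Both $\mathrm{cov}(t)$ and $\mathrm{bias}(t)$ have mean squared fluctuation at most $np_{\max}\le\delta^2/n$. Therefore

$$\widetilde{\mathrm{sd}}=2\delta+o_p(\delta),\qquad\mathrm{bias}(t)=\mathrm{bias}(\psi)\pm2\delta+o_p(\delta).$$

A successful procedure identifies the choice of $\pm$ with probability at least 0.85 under each choice. But at every point the two means lie in $[-1/2,1/2]$ and differ by at most $C\delta/\sqrt n$. Each evaluation thus adds at most $C\delta^2/n$ to the Kullback–Leibler divergence, however it is chosen. Pinsker's inequality gives $B\ge cn/\delta^2$. □

## 6. REMARKS, DETAILS, AND PROOFS

**A. Moments and discretization.** For the multinomial and $v\in\mathcal E$, $v'Z$ is a sum of $n$ independent draws from the entries of $v$. Its second moment is $\|v\|^2$, and its fourth is $\sum v_j^4+3(1-1/n)\|v\|^4$. Projecting a general $v$ onto $\mathcal E$ gives (2.2). Also $p_{\max}=n!/n^n\le e\sqrt n\,e^{-n}$, which is at most $\delta^2/n^2$ in range (2.6).

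In the normal case, cut $\mathbb R^n$ into congruent lattice cubes, one centered at the origin, and consider only statistics constant on cubes. Replacing $Z$ by its conditional mean given its cube leaves $\mathrm{cov}(t)$ unchanged, and preserves (2.2) by Jensen's inequality. A fine mesh gives $p_{\max}\le\delta^2/n^2$.

In both cases we may assume $E_*\|Z\|^2\ge3n/4$. By (2.2) and Minkowski's inequality, $E_*\|Z\|^4\le4n^2$. The event $\|Z\|>4\sqrt n$ therefore contributes at most $n/4$ to $E_*\|Z\|^2$. The matrix $E_*[ZZ'1\{\|Z\|\le4\sqrt n\}]$ is invariant under permutations, and also under sign changes in the normal case. So it is a multiple of the identity on $\mathcal E$, and its trace shows that the multiple is at least $1/2$. This proves (3.2).

**B. Proof of Lemma 1.** The covariance function of $G_0$ is $k(z,\tilde z)=\sum_{j\ge2}2^{-j}(x'\tilde x)^j$, so $|k|\le(x'\tilde x)^2/2$. For independent $Z,\tilde Z$, (2.2) gives $\{Ek(Z,\tilde Z)^2\}^{1/2}\le1/(16n)$. Hence

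$$\mathrm{var}(v'\Pi G_0)=\gamma^{-2}E\{(v'Z)(v'\tilde Z)k(Z,\tilde Z)\}\le4\|v\|^2.$$

It follows that $\mathrm{var}\,G(z)\le8$. For small $\delta$, the Gaussian process $u=\eta G+\ell_w$ has variance at most $9\delta$ at every point.

Averaging over $\xi$ alone,

$$E_\xi t=2\Phi(u/\sigma)-1=c_0u+O(|u|^3+a|u|).$$

By (2.3), the remainder contributes a vector of mean squared length $O(\delta^3)$ to $\mathrm{cov}(t)$. Given $u$, the values $t(z)$ are independent, so

$$E\|\mathrm{cov}(t-E_\xi t)\|^2\le\sum_z\Pr(Z=z)^2\|z\|^2\le\delta^2/n.$$

Since $\mathrm{cov}(G)=0$, we obtain $\mathrm{cov}(t)=c_0\gamma w+o_p(\delta)$. Finally $\|w\|=\sqrt{na}\,\{1+o_p(1)\}$. □

The same estimates give $E_*t=o_p(1)$, so the unsmoothed bootstrap standard deviation tends to 1. In the example, $\delta$ thus has the order of the cosine in Efron's Figure 4.

**C. Proof of Proposition 1.** The variance formula for a $U$-statistic, with (2.2), gives

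$$\mathrm{var}\,U\le4\,\widetilde{\mathrm{sd}}^2/B+2n/\{B(B-1)\}.$$

Chebyshev's inequality yields the upper bound.

For the lower bound use (3.4) with $\eta=0$ and $\sigma^2=1-a\|x\|^2$. Given the distinct sampled points, $\mathbf y\sim\mathcal N(0,I+a\Delta)$, where $\Delta$ has zero diagonal and off-diagonal entries $x_i'x_k$. Its Frobenius norm satisfies $E\|\Delta\|_F^2\le B^2/(16n)$.

If $a\|\Delta\|_F\le1/2$, the divergence of this law from $\mathcal N(0,I)$ is at most $a^2\|\Delta\|_F^2/2$. In all cases, then, the total variation distance is at most $2a\|\Delta\|_F$. Its mean is at most $aB/(2\sqrt n)$, which contradicts (3.5) unless $B\ge c\sqrt n/\delta^2$. □

**D. Proof of Lemma 3.** Each $W_i$ has density $1+h$ with respect to $\mu^n$, where $h=(f-Ef)/8$. Thus $EW_i=g/8$ and $1+h\le5/4$, which gives the mean and variance.

For the density bound, let $X_1,\dots,X_m$ be iid $\mu^n$. Write $U_I=\sum_{i\in I}X_i$, and $U_+$ for the full sum. Up to rescaling of its argument, the density of $V$ is

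$$E\Big\{\prod_i(1+h(X_i))\,\Big|\,U_+\Big\}=\sum_IE\Big\{\prod_{i\in I}h(X_i)\,\Big|\,U_+\Big\}.\tag{6.1}$$

We use a classical property of the Hermite and Charlier bases. If $|I|=k$, conditioning on $U_+$ sends an orthonormal product polynomial of total degree $d$ in $U_I$ to $(k/m)^{d/2}$ times the corresponding polynomial in $U_+$. (The univariate monic polynomials are martingales along the partial sums, with squared norms $d!\,k^d$.) So if a function $\varphi$ of $(X_i)_{i\in I}$ is orthogonal to all polynomials of degree below $d$, conditioning first on $U_I$ shows that

$$\|E(\varphi\mid U_+)\|_2\le(k/m)^{d/2}\|\varphi\|_2.$$

Write $h=h_1+h_2$ with $h_1(x)=g'x/8$. Then $\|h_1\|_2=\sqrt r/8$, $\|h_2\|_2\le1/8$, and $h_2$ is orthogonal to affine functions. A product $\prod_{i\in I}h_{d_i}(X_i)$, $d_i\in\{1,2\}$, is orthogonal to polynomials of degree below $\sum d_i$. The norm of (6.1) is therefore at most

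$$1+\sum_{k=1}^m\binom mk\Big\{\frac{\sqrt{rk/m}+k/m}8\Big\}^k\le1+\sum_{k\ge1}\Big(\frac e8\Big)^k\big(1+\sqrt{mr/k}\big)^k.$$

Since $(1+\sqrt{mr/k})^k\le e^{(k+mr)/2}$ and $e^{3/2}/8<2/3$, this is at most $3e^{mr/2}$. □

Bobkov, Chistyakov, and Götze (2019) use related Hermite expansions for the $\chi^2$ distance in the central limit theorem.

**E. Proof of Lemma 4.** Under both $\mu$ and $\nu$, the moment generating function is at most $e^{s^2}$ for $|s|\le1$, whatever $m$ is. For complex $|\rho|\le1/8$,

$$|H_\rho|\le2\tau+\tau^2,\qquad\tau=|\rho vx|\,e^{(|v|+|x|)/8}.$$

So $\rho\mapsto K_\rho$ is analytic into $L^2(\nu\times\mu)$ for $|\rho|<1/8$, with norm at most $C|\rho|$. Choose $\rho_0<1/16$ so that this norm is at most 1 for $|\rho|\le2\rho_0$.

On that disk, consider the operator from $L^2(\mu)$ to $L^2(\nu)$ with kernel $1+K_\rho$. It fixes constants, and maps mean-zero functions to mean-zero functions with Hilbert–Schmidt norm at most 1. It is thus a contraction, and so is its $n$th tensor power. That power sends $f$ to $F_\rho$. Hence $\rho\mapsto F_\rho$ is analytic with $\|F_\rho\|_2\le1$.

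Cauchy's estimate gives Taylor coefficients with $\|f_k\|_2\le(2\rho_0)^{-k}$, and (4.5) follows. The derivative of $K_\rho$ at 0 is $vx/4$, so $f_1(v)=g'v/4$. □

**F. The Boolean cube.** If $Z$ is uniform on $\{-1,1\}^n$, then $\|\mathrm{cov}(t)\|^2$ is the degree-one Fourier weight of $t$. Conditions (2.2) and (3.2) hold for large $n$ and $\delta\ge2^{-n/3}$, so the proofs of Theorem 1 and Proposition 1 apply unchanged. Theorem 2 applies to $t(\mathrm{sign}\,X)$ with $X$ normal, whose covariance vector is $\sqrt{2/\pi}\,\mathrm{cov}(t)$. Corollary 1 therefore holds on the cube for $n\ge n_0$ and $2^{-n/3}\le\delta\le\delta_0$.

**G. Scope.** These are worst-case results, and a statistic with known structure may be cheaper. Theorem 3 is consistent with the instability seen in the Cholesterol example, but says nothing specific about that dataset. The constants have not been optimized, and no practical saving is claimed at $n=164$. The dependence on $n$ and $\delta$ is sharp, while the best dependence on $\epsilon$ in Theorem 2 is left open.

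## REFERENCES

Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2019), "Rényi Divergence and the Central Limit Theorem," *The Annals of Probability*, 47, 270–323.

Bogdanov, A., and Taschin, L. (2025), "Estimating Euclidean Distance to Linearity," in *Innovations in Theoretical Computer Science*, LIPIcs 325, Article 20.

De, A., Mossel, E., and Neeman, J. (2019), "Is Your Function Low-Dimensional?" in *Conference on Learning Theory*, arXiv:1806.10057.

Dicker, L. H. (2014), "Variance Estimation in High-Dimensional Linear Models," *Biometrika*, 101, 269–284.

Efron, B. (2014), "Estimation and Accuracy After Model Selection," *Journal of the American Statistical Association*, 109, 991–1007.

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," arXiv:1805.01626.

Matulef, K., O'Donnell, R., Rubinfeld, R., and Servedio, R. A. (2010), "Testing Halfspaces," *SIAM Journal on Computing*, 39, 2004–2047.

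Peng, W., Mentch, L., and Stefanski, L. (2021), "Bias, Consistency, and Alternative Perspectives of the Infinitesimal Jackknife," arXiv:2106.05918.

Riesz, M. (1914), "Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome," *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 23, 354–368.

RoyChowdhury, A., and Lam, H. (2026), "Enhancing Statistical-Computational Balance in Uncertainty Quantification of Bagging: A Cheap Bootstrap Approach," arXiv:2610.16243.

Sexton, J., and Laake, P. (2009), "Standard Errors for Bagged and Random Forest Estimators," *Computational Statistics and Data Analysis*, 53, 801–811.

Wager, S., Hastie, T., and Efron, B. (2014), "Confidence Intervals for Random Forests: The Jackknife and the Infinitesimal Jackknife," *Journal of Machine Learning Research*, 15, 1625–1651.
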